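\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\perr}{p_{\mathrm{err}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
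\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bLam}{\bm{\Lambda}}
\newcommand{\bPsi}{\bm{\Psi}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Capacity of Approximate Sufficient Statistics for Gaussian $M$-ary Hypothesis Testing with a Fixed Detector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One of $M$ i.i.d.\ Gaussian signals of length $T=O(M)$ is observed in white Gaussian noise through $N$ linear filters. The filters may be tailored to the signals, but the detector that reads their outputs is fixed in advance. Under two conditions, we show that reliable detection has the sharp threshold $M\log M=NT\,\sfC(\beta)$, and we find the limiting error probability beyond it. Here $\beta=\lim T/M$, the function $\sfC$ is explicit, and $\sfC(0)=\frac12\log(1+\mathrm{SNR})$. The direct part requires $(\log M)/T$ to stay below an explicit positive constant. It shows that, at small compression rates $\alpha=N/M$, every rate below $\alpha$ times the Shannon capacity is achievable. The converse covers all filters and all fixed detectors, and requires the outputs to have limited resolution. This holds if $N=o(T/\log T)$ and the outputs are read with at least inverse-polynomial noise. It holds for every $N$ if all of the noise enters after the filters. For $T\ll M\ll T^2/\log^2T$ and inverse-polynomial read-out noise, we also find the exact tradeoff between filters and signal-dependent memory in the detector. The proofs treat the filter bank as the input to a multi-antenna broadcast channel.
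\end{abstract}

\section{Introduction}

Suppose that a receiver must decide which of $M$ equally likely signals $\bs_1,\ldots,\bs_M\in\bbR^T$ is present in a noisy observation $\by=\bs_j+\bz$. The matched filter bank does this with one correlator per hypothesis. Building on Xie, Eldar, and Goldsmith \cite{Xie}, Pan, Li, Tan, and Eldar \cite{Pan} replaced it with $N\le M$ \emph{approximate sufficient statistics}
\begin{equation}\label{eq:zf}
\bu=\bA\bG^{-1}\bS^\top\by ,
\end{equation}
where $\bS=[\bs_1,\ldots,\bs_M]$, $\bG=\bS^\top\bS$, and $\bA$ is a fixed $N\times M$ sensing matrix. The detectors defined in \cite{Pan} for these statistics are functions of $\bu$ and $\bA$ alone. Everything that the receiver knows about the signals is therefore stored in its filters. Error exponents were computed in \cite{Pan} for Gaussian signals and a particular $\bA$. Two directions were left open: a general converse, and the regime $M>T$, including exponentially large $M$, where $\bG$ is singular.

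We pursue both directions for the question that precedes the error exponent. If the filters and the fixed detector are both chosen optimally, how many filters does it take to make the error probability vanish? And how many can be saved if the detector may also remember something about the signals?

\subsection{Related Works}

The schemes of \cite{Xie,Pan} require linearly independent signals. Under coherence and conditioning assumptions, \cite{Xie} shows that $O(\log M)$ correlators suffice. The tightness results of \cite{Pan} concern \eqref{eq:zf} with group Hadamard sensing matrices. Neither work optimizes over filter banks.

A linear map followed by a fixed read-out is also a model of associative memory, whose analysis goes back to Cover's function counting \cite{Cover}. For a $d\times d$ memory with noiseless random keys and a winner-take-all read-out, Nichani, Lee, and Bietti \cite{Nichani} stored $d^2$ associations up to logarithmic factors. Barnfield \emph{et al.} \cite{Barnfield} proved that perfect recall with Gaussian embeddings has the sharp threshold $M\log M=d^2/2$. Giorlandino, Goldt, and Maillard \cite{Giorlandino} predicted this threshold independently and treated rank constraints, and the overloaded regime is studied in \cite{Lee}. These works fix the read-out, whereas we add noise and optimize over all read-outs. Bubeck and Sellke \cite{Bubeck} bound robust memorization for general architectures, up to logarithmic factors. Identification from a purely digital memory was characterized by Westover and O'Sullivan \cite{Westover} and Tuncel \cite{Tuncel}.

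Our main tools come from the Gaussian vector broadcast channel. Its sum capacity \cite{Caire,ViswanathTse,Vishwanath,Yu} is attained by Costa's dirty paper coding \cite{Costa} and is bounded by Sato's coupling of the receivers' noises \cite{Sato}. Our filters have the form of the regularized vector-perturbation precoder of Hochwald, Peel, and Swindlehurst \cite{Hochwald}. Selecting one of many waveforms per message also appears in Liu and Viswanath \cite{Liu}. We make the selection with the Poisson functional representation of Li and El Gamal \cite{LiElGamal}, which Li and Anantharam \cite{LiAnantharam} applied to channels with state. Our converse turns a weak detector into a list decoder, following Ahlswede, G\'acs, and K\"orner \cite{AGK}.

To our knowledge, the connection between filter banks for detection and broadcast coding is new. The broadcast theorems do not apply directly, for reasons given in Section~\ref{sec:bc}.

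\subsection{Summary of Main Contributions}

All asymptotic statements concern i.i.d.\ Gaussian signals with $T=O(M)$ at a fixed signal-to-noise ratio.
\begin{itemize}
\item First, we find the limiting error probability of the best filter bank with a fixed detector (Theorem~\ref{thm:main}). When $M\gg T$, each of the $NT$ filter coefficients is worth exactly $\frac12\log(1+\mathrm{SNR})$ nats. The direct part needs the growth condition \eqref{eq:G}, which permits exponentially many hypotheses (Corollary~\ref{cor:exp}). The converse needs the resolution condition \eqref{eq:R}, which restricts $N$ to be below $T$ when the noise enters mainly before the filters.
\item Second, we prove a non-asymptotic function-counting bound for arbitrary signals and an arbitrary fixed detector with noisy inputs (Theorem~\ref{thm:count}). Its leading term is a broadcast sum capacity.
\item Third, we find the exact tradeoff between filters and signal-dependent memory (Theorem~\ref{thm:mem}). This requires $M\gg T$, $\log M=o(T)$, and a vanishing read-out noise that satisfies \eqref{eq:R}. The two resources are worth strictly more together than separately.
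\end{itemize}

\subsection{Paper Outline}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. Section~\ref{sec:disc} compares them with earlier designs and examines the assumptions. The proofs are in Section~\ref{sec:proofs}, with three lemmas deferred to the appendices. Section~\ref{sec:concl} describes what remains open.

\section{Approximate Sufficient Statistics}\label{sec:model}

Logarithms are natural, $[M]=\{1,\ldots,M\}$, and $x_+=\max\{x,0\}$. The signals $\bs_1,\ldots,\bs_M$ are i.i.d.\ $\calN(0,\calE^2\bI_T)$. The true hypothesis $j$ is uniform on $[M]$.

\subsection{Filter Banks and Detectors}

\begin{definition}
An \emph{$(N,B)$-receiver} consists of three measurable maps:
\begin{itemize}
\item a filter bank $\bH=\bH(\bS)\in\bbR^{N\times T}$ with $\|\bH\|_{\mathrm F}^2\le N$;
\item a memory $W=W(\bS)$ taking at most $e^B$ values;
\item a detector $\phi(\bu,W)\in[M]$.
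\end{itemize}
Under hypothesis $j$ the detector observes
\begin{equation}\label{eq:model}
\bu=\bH\by+\bw,\qquad \by=\bs_j+\bz,
\end{equation}
where $\bz\sim\calN(0,\sigma^2\bI_T)$, $\bw\sim\calN(0,\tau^2\bI_N)$, and $j,\bS,\bz,\bw$ are independent. The error probability is $\perr=\bbP(\phi(\bu,W)\ne j)$. Its infimum over all $(N,B)$-receivers is $\perr^*$. If $B=0$, the detector is \emph{fixed}.
\end{definition}

The read-out noise $\bw$ models the finite resolution of the correlator outputs. The model of \cite{Pan} has $\tau=0$, in which case the normalization of $\bH$ is immaterial. The usual compressed sensing model has $\sigma=0$. The signal-to-noise ratio
\[
P=\mathrm{SNR}=\frac{\calE^2}{\sigma^2+\tau^2}\in(0,\infty)
\]
is held fixed, while the split between $\sigma^2$ and $\tau^2$ may depend on $T$.

\subsection{The Filter Bank as a Broadcast Code}\label{sec:bc}

Read the rows of $\bH$ as $N$ successive inputs to a channel with $T$ transmit antennas, and $\bs_j$ as the channel vector of user $j$. Then \eqref{eq:model} is what user $j$ receives. The transmitter knows the channel vectors, the users do not, and each user must learn its own label. In this language, \eqref{eq:zf} is zero-forcing precoding.

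Three features separate our problem from ordinary broadcasting. The number of users exceeds the blocklength. The noise covariance
\begin{equation}\label{eq:K}
\bK=\sigma^2\bH\bH^\top+\tau^2\bI_N
\end{equation}
depends on the transmitted block, so it can itself carry information. Finally, all users share one decoder, so no user may decode another user's label.

\subsection{Problem Statement}

We seek the limit of $\perr^*$ as $T\to\infty$ with
\begin{equation}\label{eq:scaling}
\frac TM\to\beta\in[0,\infty),\qquad
\frac{NT}{M\log M}\to\nu\in(0,\infty),\qquad
\frac{B}{M\log M}\to\mu\in[0,\infty).
\end{equation}

\section{Main Results}\label{sec:results}

\subsection{Fixed Detectors}

\begin{definition}[Capacity per filter coefficient]
Set $\sfC(0)=\frac12\log(1+P)$. For $b>0$, let $\gamma$ be the positive root of $\gamma/P+\gamma/(1+\gamma)=b$, and set
\begin{equation}\label{eq:C}
\sfC(b)=\frac12\log\frac{bP}{\gamma}+\frac1{2b}\left[\log(1+\gamma)-\frac{\gamma}{1+\gamma}\right].
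\end{equation}
\end{definition}

This is the Verd\'u--Shamai spectral efficiency of randomly spread CDMA \cite{Verdu}, at total power $P$. We use a growth condition and a resolution condition:
\begin{gather}
\limsup_{T\to\infty}\frac{\log M}{T}<\alpha_0\,\sfC(0),\quad\text{where }\alpha_0=\frac{P}{2(1+P)^2};\tag{G}\label{eq:G}\\
\tau>0\quad\text{and}\quad N\log\left(1+\frac{N\sigma^2}{\tau^2}\right)=o(T).\tag{R}\label{eq:R}
\end{gather}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:scaling} with $B=0$, and let
\[
f^*=\sup\{f\in(0,1]:\ f\le\nu\,\sfC(\beta/f)\}.
\]
\begin{itemize}
\item[(a)] Under \eqref{eq:G}, $\limsup\perr^*\le1-f^*$.
\item[(b)] Under \eqref{eq:R}, $\liminf\perr^*\ge1-f^*$.
\end{itemize}
In particular, under both conditions, $\perr^*\to0$ if and only if $\nu\,\sfC(\beta)\ge1$.
\end{theorem}

Under \eqref{eq:scaling}, both conditions hold in each of the following cases:
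\begin{itemize}
\item $\beta>0$ and $\tau\ge\sigma e^{-o(T/\log T)}$;
\item $M=o(T^2/\log^2T)$ and $\tau\ge\sigma T^{-c}$ for some constant $c$;
\item $\sigma=0$ and $M\le e^{RT}$ for some $R<\alpha_0\sfC(0)$.
\end{itemize}
Part (a) holds for every split of the noise, including $\tau=0$. In the channel coding regime, the theorem reads as follows.

\begin{corollary}\label{cor:exp}
Let $B=0$, $M=\lceil e^{RT}\rceil$ and $N=\lceil\alpha M\rceil$, where $R,\alpha>0$.
\begin{itemize}
\item[(a)] If $\alpha\le\alpha_0$ and $R<\frac\alpha2\log(1+P)$, then $\perr^*\to0$.
\item[(b)] If $\calE$, $\sigma\ge0$ and $\tau>0$ are fixed, then
\[
\liminf\perr^*\ge1-\frac{\alpha}{2R}\log\left(1+\frac{\calE^2+\sigma^2}{\tau^2}\right).
\]
\end{itemize}
Thus, for $\sigma=0$ and $\alpha\le\alpha_0$, the capacity is exactly $\frac\alpha2\log(1+P)$.
\end{corollary}

\subsection{Arbitrary Signals}

The converse rests on a bound that needs no randomness in the signals. Fix a measurable detector $\phi:\bbR^N\to[M]$.

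\begin{definition}
A labeling $(k_1,\ldots,k_m)\in[M]^m$ of $\bs_1,\ldots,\bs_m\in\bbR^T$ is \emph{$\epsilon$-realizable} if some $\bH$ with $\|\bH\|_{\mathrm F}^2\le N$ satisfies
\[
\bbP\big(\phi(\bH(\bs_j+\bz)+\bw)=k_j\big)\ge\epsilon\quad\text{for all }j\in[m].
\]
\end{definition}

Define the sum capacity
\begin{equation}\label{eq:Gamma}
\Gamma(\bs_1,\ldots,\bs_m)=\max_{p_j\ge0,\ \sum_jp_j=1}\ \frac12\log\det\bigg(\bI_T+\frac{1}{\sigma^2+\tau^2}\sum_{j=1}^mp_j\bs_j\bs_j^\top\bigg).
\end{equation}

\begin{theorem}\label{thm:count}
Let $\tau>0$ and $0<\epsilon\le1/4$. For any detector and any signals that are not all zero, the number of $\epsilon$-realizable labelings is at most
\[
\exp\left\{N\Gamma+4\epsilon NT+\epsilon m\log M+c_\epsilon m+N^2\log\left(1+\frac{4N\sigma^2}{\epsilon\tau^2}\right)\right\},
\]
where $c_\epsilon$ depends only on $\epsilon$.
\end{theorem}

\subsection{Detectors with Memory}

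Write $\rho=P/(1+P)$ and $\psi(\lambda)=\lambda-1-\log\lambda$. Define
\begin{equation}\label{eq:fmem}
f_{\mathrm{mem}}=
\begin{cases}
\dfrac\nu2\log(1+P)+\mu, & \text{if }2\mu/\nu\le\psi(1+P),\\[2mm]
\dfrac\nu2\,\rho\lambda, & \text{if }2\mu/\nu=\psi(\lambda)\text{ with }\lambda>1+P.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:mem}
Assume \eqref{eq:scaling} with $\beta=0$.
\begin{itemize}
\item[(a)] If $\log M=o(T)$, then $\limsup\perr^*\le(1-f_{\mathrm{mem}})_+$.
\item[(b)] If \eqref{eq:R} holds and $\tau/\sigma\to0$, then $\liminf\perr^*\ge(1-f_{\mathrm{mem}})_+$.
\end{itemize}
\end{theorem}

\section{Examples and Discussions}\label{sec:disc}

\emph{Comparison with \eqref{eq:zf}.} Let $T\ge M$ and $\tau=0$, and let $\bA$ be any fixed matrix of full row rank. The Wishart lemma used in \cite{Pan} gives
\[
\bbE(\bA\bG^{-1}\bA^\top)^{-1}=\calE^2(T-M+N)(\bA\bA^\top)^{-1}.
\]
The Gaussian maximum entropy bound and Jensen's inequality then yield
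\[
I(j;\bu\mid\bG)\le\frac12\bbE\log\det\left(\bI+\frac{\bA\bA^\top(\bA\bG^{-1}\bA^\top)^{-1}}{M\sigma^2}\right)
\le\frac N2\log\left(1+P\,\frac{T-M+N}{M}\right).
\]
By Fano's inequality, reliable detection requires the right side to be at least $(1-o(1))\log M$, even if the detector is told $\bG$. At $T=M$, every sensing matrix in \eqref{eq:zf} therefore needs $N\ge(1-o(1))\sqrt{2M\log M/P}$. Theorem~\ref{thm:main}(a) needs only $(1+o(1))(\log M)/\sfC(1)$ filters. The table lists the limiting values of $N/\log M$ at $P=10$.
\begin{center}
\begin{tabular}{l|cccc}
$\beta$ & $2$ & $1.25$ & $1$ & $0.5$\\ \hline
Lower bound for \eqref{eq:zf} & $0.83$ & $1.59$ & $\infty$ & undefined\\
Threshold $1/(\beta\sfC(\beta))$ of Theorem~\ref{thm:main} & $0.72$ & $0.92$ & $1.06$ & $1.85$
\end{tabular}
\end{center}

\emph{Comparison with winner-take-all memories.} The threshold of \cite{Barnfield} is $1/2$ nat per coefficient, for noiseless keys and $N=T$. Theorem~\ref{thm:main}(a) covers $N=T$ and gives $\frac12\log(1+P)$ nats per coefficient, which is larger once $P>e-1$. The criteria differ: we ask for vanishing average error, whereas \cite{Barnfield} asks for perfect recall.

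\emph{The resolution condition.} Some condition of this kind is necessary. If $\tau=0$, two proportional filters reveal their ratio exactly, and this ratio can encode all of $\bS$. The detector then knows the signals, and $O(\log M)$ samples of $\by$ suffice even for $M=T^{3/2}$.

On the other hand, Theorem~\ref{thm:main}(b) remains true at $\tau=0$ for banks whose smallest singular value is at least $T^{-c}$, provided $N=o(T/\log T)$. Indeed, moving a fraction $T^{-2c-2}$ of the noise power to the outputs changes \eqref{eq:K} by a relative amount $O(T^{-2})$. This changes the law of $\bu$ by $o(1)$ in total variation, and \eqref{eq:R} then holds.

\emph{The value of memory.} As $\nu\to0$, \eqref{eq:fmem} tends to $\rho\mu$, so one nat of memory alone is worth $\rho<1$ nats. Dividing the hypotheses between filters and memory would serve a fraction $\nu\sfC(0)+\rho\mu$ of them. The slope of $f_{\mathrm{mem}}$ in $\mu$ is $1$ in the first case of \eqref{eq:fmem} and $\rho\lambda/(\lambda-1)$ in the second. Both exceed $\rho$, so $f_{\mathrm{mem}}$ is strictly larger for every $\mu>0$.

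\section{Proof of Main Results}\label{sec:proofs}

For the direct parts, the detector holds many templates for each hypothesis. We choose the templates that the given signals can reproduce with little filter energy, and fit the filters to them by ridge regression. For the converses, we simulate the outputs under all hypotheses from one noisy copy of the filter bank, and bound the information in that copy.

\subsection{Preliminaries}

Multiplying $\calE,\sigma,\tau$ by a common factor only rescales $\bu$. Unless stated otherwise, we take $\sigma^2+\tau^2=1$ and $\calE^2=P$. We write $o_{\bbP}(1)$ for terms that vanish in probability.

For $b,Q>0$ and $\theta\in[0,1]$, let $\gamma(\theta)$ be the positive root of
\begin{equation}\label{eq:gamma}
\frac{\gamma}{Q}+\frac{\theta\gamma}{1+\gamma}=b.
\end{equation}
The root is continuous, decreases strictly in $\theta$ from $\gamma(0)=bQ$, and increases strictly to infinity in $b$. As $b\to0$,
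\begin{equation}\label{eq:smallb}
\gamma(\theta)/b\to Q/(1+\theta Q)\quad\text{uniformly in }\theta.
\end{equation}
By \eqref{eq:gamma}, the function $\theta\log(1+\gamma)+b\log(bQ/\gamma)+\gamma/Q-b$, evaluated at $\gamma=\gamma(\theta)$, vanishes at $\theta=0$ and has derivative $\log(1+\gamma(\theta))$. Hence
\begin{equation}\label{eq:Cint}
b\,\sfC(b)=\frac12\int_0^1\log(1+\gamma(\theta))\,\mathrm d\theta\qquad\text{when }Q=P.
\end{equation}
It follows that $\sfC$ is continuous on $[0,\infty)$ and that $\sfC(\beta/f)/f$ decreases strictly from infinity as $f$ increases from $0$. Thus $f^*>0$, and for $f\in(0,1]$,
\begin{equation}\label{eq:fstar}
f<f^*\ \Rightarrow\ f<\nu\sfC(\beta/f),\qquad f>f^*\ \Rightarrow\ f>\nu\sfC(\beta/f).
\end{equation}

We use two known consequences of the Marchenko--Pastur law.

\begin{lemma}[Tse and Hanly \cite{Tse}; Verd\'u and Shamai \cite{Verdu}]\label{lem:rmt}
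Let $\bs_0,\bs_1,\ldots$ be i.i.d.\ $\calN(0,Q\bI_T)$, with $T/m\to b\in(0,\infty)$ and $k/m\to\theta\in(0,1]$. Then
\[
\frac1m\bs_0^\top\Big(\bI+\frac1m\sum_{i=1}^k\bs_i\bs_i^\top\Big)^{-1}\bs_0=\gamma(\theta)+o_{\bbP}(1).
\]
If $Q=P$, then also $\frac1{2T}\bbE\log\det\big(\bI+\frac1m\sum_{i=1}^m\bs_i\bs_i^\top\big)\to\sfC(b)$.
\end{lemma}

The next three lemmas serve the converses and are proved in the appendices. In each, $0<\epsilon\le1/4$.

\begin{lemma}\label{lem:net}
If $\tau>0$, there is a set $\mathcal K$ of positive definite matrices with
\[
\log|\mathcal K|\le N^2\log\left(1+\frac{4N\sigma^2}{\epsilon\tau^2}\right)
\]
and the following property. Whenever $\|\bH\|_{\mathrm F}^2\le N$ and $\bK$ is given by \eqref{eq:K}, some $\hat\bK\in\mathcal K$ satisfies
\[
(1-\epsilon)\hat\bK\preceq\bK\preceq\hat\bK\quad\text{and}\quad\|\hat\bK^{-1/2}\bH\|_{\mathrm F}^2\le N.
\]
Under \eqref{eq:R}, the bound on $\log|\mathcal K|$ is $o(NT)$.
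\end{lemma}

\begin{lemma}\label{lem:sim}
Let $\bF\in\bbR^{N\times T}$ and $\bV\in\bbR^{N\times N}$ be functions of a random variable $U$, with $\|\bF\|_{\mathrm F}^2\le N$ and $(1-2\epsilon)\bI\preceq\bV\preceq\bI$. Let $\bLam$ be a fixed positive definite $T\times T$ matrix with $\chi:=T-\tr\bLam^{-1}>0$. From $U$ and independent noise one can generate a matrix $\bY$ such that:
\begin{itemize}
\item[(i)] $I(U;\bY)\le\frac N2\log\det\bLam+4\epsilon NT$;
\item[(ii)] whenever $\bs^\top\bLam^{-1}\bs\le\chi$, we have $\bY\bar\bs\sim\calN(\bF\bs,\bV)$ given $U$, where the vector $\bar\bs$ depends only on $\bs$ and $\bLam$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:unif}
Let $T/M\to\beta\in[0,\infty)$, $f\in(0,1)$ and $m=\lceil fM\rceil$. Call a signal \emph{short} if $\|\bs_j\|^2\le(1+\epsilon)PT$. With probability tending to one, every set of $m$ short signals has
\begin{equation}\label{eq:regular}
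\Gamma\le T\big(\sfC(\beta/f)+\epsilon\big).
\end{equation}
\end{lemma}

\subsection{A Dirty Paper Filter Bank}

One construction gives both direct parts. Its parameters are $b>0$, a design signal-to-noise ratio $Q\ge P$, and a memory fraction $\zeta\in[0,1]$. With $\gamma$ from \eqref{eq:gamma}, put
\begin{gather*}
t=\frac QP,\qquad d(\theta)=1+\gamma(\theta),\qquad v=d(0)=1+bQ,\qquad q=1-\frac1{d(1)},\\
\omega=\frac{v-1}{v-1+(t-1)q}\in(0,1],\qquad \Delta=v-\omega(v-1),\\
D=\frac12\int_0^1\log\frac{v}{d(\theta)}\,\mathrm d\theta,\qquad r=\frac12\log\frac v\Delta-(1-\zeta)D.
\end{gather*}
For Theorem~\ref{thm:main} we will take $Q=P$ and $\zeta=0$. In that case $t=\omega=\Delta=1$, and $r=b\,\sfC(b)$ by \eqref{eq:Cint}.

\begin{proposition}\label{prop:direct}
Let $r>0$, $\delta>0$ and $T/m\to b$, and let $g\ge1$ be an integer, possibly depending on $T$, with $gm\le M$. Assume one of the following:
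\begin{itemize}
\item[(i)] $\log M=o(T)$;
\item[(ii)] $Q=P$, $\zeta=0$, $\log M\le RT$ for a constant $R<\alpha_0\sfC(0)$, and $b,\delta$ are below a positive threshold that depends only on $R$ and $P$.
\end{itemize}
Then, for large $T$, there are receivers with
\begin{equation}\label{eq:budget}
N\le(1+\delta)\frac{g\log M}{r},\qquad B\le(1+\delta)\frac{gm\,\zeta D\log M}{r},
\end{equation}
whose error probability, averaged over the hypotheses in $[gm]$, tends to zero.
\end{proposition}

\begin{proof}
Rescale so that $\calE^2=Q$ and $\sigma^2+\tau^2=t$.

\emph{Step 1: Groups and blocks.} For an integer $L$, put $d_l=d(l/L)$ and
\[
D_L=\frac1{2L}\sum_{l=1}^L\log\frac v{d_l},\qquad r_L=\frac12\log\frac v\Delta-(1-\zeta)D_L.
\]
Fix $L$ so large that $(1+\delta/2)r_L>r$ and $(1+\delta/2)D_L<(1+\delta)D$. Let $n=\lfloor(1+\delta/2)(\log M)/(Lr)\rfloor$. Then $n\to\infty$ and
\begin{equation}\label{eq:slack}
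\lim\frac{nLr_L}{\log M}>1.
\end{equation}
A small $\epsilon\in(0,1/4]$ will be chosen last.

Divide $[gm]$ into $g$ groups of size $m$, and give each group $L$ blocks of $n$ filters. Divide each group into $L$ parts whose sizes differ by at most one. For the $i$-th block, list the parts cyclically, starting from the $i$-th part, and order each part arbitrarily. A hypothesis has \emph{level} $l$ in a block if its part is listed in position $l$. Each hypothesis thus has each level in exactly one block.

\emph{Step 2: The detector.} Let $J_l=\lceil(v/d_l)^{\zeta n/2}\rceil$. For each hypothesis and each block of its group, in which its level is $l$, draw an independent Poisson process of triples
\[
(\ba,\xi,c)\in\bbR^n\times(0,\infty)\times[J_l].
\]
The intensity is Lebesgue measure in $(\ba,\xi)$ times the uniform distribution on the \emph{color} $c$. These processes are independent of the signals. A triple is a \emph{template} if
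\begin{equation}\label{eq:template}
\xi\le\bar\xi_l:=e^{\epsilon n}(2\pi ed_l)^{-n/2}\quad\text{and}\quad(1-\epsilon)vn\le\|\ba\|^2\le(1+\epsilon)vn.
\end{equation}

The memory holds one color for each hypothesis and block. Its size is zero if $\zeta=0$ and at most $gmL(\zeta nD_L+\log2)$ otherwise. There are $gLn$ filters, so \eqref{eq:budget} holds for large $T$.

The detector multiplies the $n$ outputs of each block by $\omega\sqrt{q+\epsilon}$, obtaining a vector $\bx$. A hypothesis \emph{passes} a block if one of its templates for that block has the stored color and satisfies
\begin{equation}\label{eq:test}
\|\bx-\ba\|^2\le(\Delta+2t\epsilon)n.
\end{equation}
The detector declares the first hypothesis that passes all $L$ blocks of its group, or $1$ if there is none.

\emph{Step 3: The filters.} We use the Poisson functional representation \cite{LiElGamal}. If $p$ is a positive probability density on $\bbR^n$, the triple that minimizes $\xi/p(\ba)$ has $\ba\sim p$, and the minimum is a standard exponential variable.

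Fix a group, let $\bS_0$ be its $T\times m$ signal matrix, and put
\[
\bSig=\bI_m+\frac1m\bS_0^\top\bS_0.
\]
In each block we construct an $n\times m$ matrix $\bA$ whose rows, given $\bS$, are i.i.d.\ $\calN(0,\bSig)$. Under this law, column $k$ given its predecessors $i\prec k$ has a Gaussian density $p_k$ with covariance $\hat d_k\bI_n$. By the Schur complement and Woodbury formulas,
\begin{equation}\label{eq:dk}
\hat d_k=1+\frac1m\bs_k^\top\Big(\bI+\frac1m\sum_{i\prec k}\bs_i\bs_i^\top\Big)^{-1}\bs_k.
\end{equation}
Proceeding in the order of the block, \emph{select} from the process of $k$ the triple that minimizes $\xi/p_k(\ba)$. Take its first component as the column $\ba_k$, and store its color. This produces exactly the required law. The filters of the block are $\tilde\bH/\sqrt{q+\epsilon}$, where
\begin{equation}\label{eq:filters}
\tilde\bH=\frac1m\bA\bSig^{-1}\bS_0^\top=\bA(\bS_0^\top\bS_0+m\bI)^{-1}\bS_0^\top.
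\end{equation}

We check the energy constraint. Given $\bS$, each row of $\tilde\bH$ is $\calN(0,\bPsi)$, with $\bPsi=\bS_0\bSig^{-1}\bS_0^\top/m^2$. This matrix satisfies
\[
\|\bPsi\|_{\mathrm F}^2\le\frac1m,\qquad\tr\bPsi=1-\frac1m\tr\bSig^{-1}.
\]
The number $1/[\bSig^{-1}]_{kk}$ is \eqref{eq:dk} with all other members of the group as predecessors. By Lemma~\ref{lem:rmt} and boundedness, $[\bSig^{-1}]_{kk}\to1-q$ in $L^1$. Hence $\tr\bPsi$ and the squared norm of each row converge to $q$ in $L^1$. All rows have the same marginal law, so the whole bank satisfies $\|\bH\|_{\mathrm F}^2\le gLn$ with probability tending to one. When it does not, we replace $\bH$ by zero. This changes the error probability by $o(1)$, so we may analyze the unmodified bank.

Given $(\bS,\by)$, the coordinate pairs of $(\bx,\ba_k)$ are i.i.d.\ centered Gaussian vectors. By \eqref{eq:filters}, their two entries have covariance
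\begin{equation}\label{eq:cov}
\omega\,\bs_k^\top\by/m.
\end{equation}
This holds whether or not the true hypothesis belongs to the group.

\emph{Step 4: The true hypothesis passes.} Let $j\in[gm]$ be true, and consider the block in which it has level $l$. It has at most $l\lceil m/L\rceil$ predecessors, and \eqref{eq:dk} decreases when predecessors are added. Lemma~\ref{lem:rmt} therefore gives $\hat d_j\ge d_l-o_{\bbP}(1)$. For the selected triple,
\[
\frac1n\log\xi=\frac1n\log p_j(\ba_j)+o_{\bbP}(1)=-\frac12\log(2\pi e\hat d_j)+o_{\bbP}(1).
\]
Also $[\bSig]_{jj}=v+o_{\bbP}(1)$, so $\|\ba_j\|^2/n=v+o_{\bbP}(1)$. The selected triple is thus a template with probability tending to one.

Let $\be_j$ be the coordinate vector of $j$ in its group. Since $\bS_0^\top\bs_j/m=(\bSig-\bI)\be_j$,
\[
\tilde\bH\by-\ba_j=\bA\bSig^{-1}\big(\bS_0^\top\bz/m-\be_j\big).
\]
Given $(\bS,\by)$, each coordinate of this vector has variance
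\[
[\bSig^{-1}]_{jj}-\frac2m\be_j^\top\bSig^{-1}\bS_0^\top\bz+\bz^\top\bPsi\bz=1-q+\sigma^2q+o_{\bbP}(1).
\]
Here we used that the two terms containing $\bz$ have variance $O(1/m)$ given $\bS$.

Adding the read-out noise, the coordinates of $\bx/\omega-\ba_j$ have variance $1+(t-1)q+\tau^2\epsilon+o_{\bbP}(1)$. The coordinates of $\ba_j$ have variance $v+o_{\bbP}(1)$. By \eqref{eq:cov}, their covariance with those of $\bx/\omega$ is $v-1+o_{\bbP}(1)$. The coordinates of $\bx/\omega$ therefore have variance $(v-1)/\omega+\tau^2\epsilon+o_{\bbP}(1)$, and those of $\bx-\ba_j$ have variance
\[
\Delta+\omega^2\tau^2\epsilon+o_{\bbP}(1)\le\Delta+t\epsilon+o_{\bbP}(1).
\]
By the law of large numbers, \eqref{eq:test} holds with probability tending to one. Since $L$ is fixed, $j$ passes all of its blocks with probability tending to one, uniformly in $j$.

\emph{Step 5: A false hypothesis rarely passes.} Let $k\ne j$, condition on $(\bS,\by)$, and consider the block in which $k$ has level $l$. The ball in \eqref{eq:test} has volume
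\[
\mathcal V\le\big(2\pi e(\Delta+2t\epsilon)\big)^{n/2}.
\]

First consider the triples of $k$ that were not selected. Mecke's formula \cite[Thm.~4.1]{Last} states that a Poisson process $\Pi$ with diffuse intensity $\pi$ satisfies
\[
\bbE\sum_{x\in\Pi}F(x,\Pi)=\int\bbE F(x,\Pi\cup\{x\})\,\pi(\mathrm dx)\quad\text{for measurable }F\ge0.
\]
Inserting a triple that is not selected changes neither $\bx$ nor the stored color. The expected number of unselected templates that have the stored color and satisfy \eqref{eq:test} is therefore at most
\begin{equation}\label{eq:unsel}
\frac{\bar\xi_l\mathcal V}{J_l}\le e^{O(\epsilon)n}\Big(\frac\Delta v\Big)^{n/2}\Big(\frac v{d_l}\Big)^{(1-\zeta)n/2}.
\end{equation}

Next consider the selected triple. By \eqref{eq:cov}, $\bx=\eta\ba_k+\bx'$, where $\bx'$ is independent of $\ba_k$ and
\[
\eta=\frac{\omega\,\bs_k^\top\by}{m[\bSig]_{kk}}\le X_k:=\frac{(\bs_k^\top\by)_+}{m}.
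\]
Suppose that $X_k<1$. Given $\bx'$, condition \eqref{eq:test} confines $\ba_k$ to a ball of volume at most $\mathcal V(1-X_k)^{-n}$. On the shell in \eqref{eq:template}, a centered isotropic Gaussian density is at most $(2\pi e(1-\epsilon)v)^{-n/2}$, whatever its variance. So the selected triple is a template satisfying \eqref{eq:test} with probability at most
\begin{equation}\label{eq:sel}
e^{O(\epsilon)n}(\Delta/v)^{n/2}(1-X_k)^{-n}.
\end{equation}

Given $(\bS,\by)$, the blocks are independent. We bound the sum of \eqref{eq:unsel} and \eqref{eq:sel} by twice their maximum and multiply over $l$. The conditional probability that $k$ passes all of its blocks is then at most
\begin{equation}\label{eq:false}
2^Le^{-nL(r_L-O(\epsilon))}Z_k,\qquad
Z_k=\exp\bigg\{n\sum_{l=1}^L\Big(\log\frac1{1-X_k}-\frac{1-\zeta}2\log\frac v{d_l}\Big)_+\bigg\}.
\end{equation}

\emph{Step 6: The union bound.} We may assume that $\|\by\|^2\le(1+\epsilon)(Q+t)T$, since this fails with vanishing probability. The signal $\bs_k$ is independent of $\by$. Given such a $\by$, and for large $T$, the variable $\bs_k^\top\by/m$ is centered Gaussian with variance at most
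\[
\varsigma^2=(1+2\epsilon)\,bQ(Q+t)/m.
\]

In case (i), the event $\max_{k\ne j}X_k>\epsilon$ has probability at most $Me^{-\epsilon^2/(2\varsigma^2)}\to0$. Outside it, $Z_k\le e^{O(\epsilon)nL}$. By \eqref{eq:slack}, the sum of \eqref{eq:false} over $k$ vanishes if $\epsilon$ is small.

In case (ii), the event $\max_{k\ne j}X_k>\sqrt b$ has probability at most $e^{RT-m/(3P(1+P))}$. This vanishes for small $b$, because $m\sim T/b$. Outside the event, $\log\frac1{1-X_k}\le X_k/(1-\sqrt b)$. By \eqref{eq:gamma},
\[
\frac12\log\frac v{d(\theta)}\ge\frac{v-d(\theta)}{2v}=\frac{P\theta\gamma(\theta)}{2v(1+\gamma(\theta))}\ge c_1\theta,\qquad c_1=\frac{Pq}{2v}.
\]
For $x\ge0$ we have $\frac1L\sum_l(x-c_1l/L)_+\le x^2/(2c_1)$. Hence
\[
Z_k\le\exp\left\{\frac{nLX_k^2}{2c_1(1-\sqrt b)^2}\right\}.
\]
Given $\by$, the expectation of the right side is bounded uniformly in $k$ and in large $T$, provided that the left side of the following inequality is below one:
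\[
\limsup_{T\to\infty}\frac{nL\varsigma^2}{c_1(1-\sqrt b)^2}\le
\frac{(1+\delta)(1+2\epsilon)R}{\sfC(b)}\cdot\frac{2bv(1+P)}{q(1-\sqrt b)^2}.
\]
As $b\to0$, we have $v\to1$ and $q/b\to P/(1+P)$ by \eqref{eq:smallb}. The right side therefore tends to $R/(\alpha_0\sfC(0))<1$ as $b,\delta,\epsilon\to0$. So for small $b$ and $\delta$, and then small $\epsilon$, the expected sum of \eqref{eq:false} over $k$ vanishes by \eqref{eq:slack}.

In both cases, the error probability averaged over $j\in[gm]$ and over the Poisson processes tends to zero. Fixing a realization of the processes that does at least as well gives the required receiver.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

\begin{proof}
For each $\epsilon$-realizable labeling, choose a realizing $\bH$ and a corresponding $\hat\bK$ from Lemma~\ref{lem:net}. Some $\hat\bK$ is shared by a set $\mathcal R$ containing at least a fraction $1/|\mathcal K|$ of these labelings. Fix this $\hat\bK$, and let $\bk=(k_1,\ldots,k_m)$ be uniform on $\mathcal R$. Put
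\[
\bF=\hat\bK^{-1/2}\bH,\qquad\bV=\hat\bK^{-1/2}\bK\hat\bK^{-1/2}-\epsilon\bI.
\]
These are functions of $\bk$ that satisfy the assumptions of Lemma~\ref{lem:sim}. Given $\bk$, the whitened output $\hat\bK^{-1/2}\bu$ under signal $j$ has the law of $\bx_j+\sqrt\epsilon\,\bz_0$. Here $\bx_j\sim\calN(\bF\bs_j,\bV)$, and $\bz_0\sim\calN(0,\bI_N)$ is independent of it.

\emph{Step 1: A short list for each signal.} Define
\[
q_k(\bx)=\bbP\big(\phi(\hat\bK^{1/2}(\bx+\sqrt\epsilon\,\bz_0))=k\big),\qquad k\in[M].
\]
These functions do not depend on $\bk$, and they sum to one. Given $\bk$, realizability says that $\bbE q_{k_j}(\bx_j)\ge\epsilon$. Hence $\bx_j$ lies in $E=\{\bx:q_{k_j}(\bx)\ge\epsilon/2\}$ with probability at least $\epsilon/2$.

Since $\bV\preceq\bI$, Gaussian concentration \cite{Maurey} gives
\[
\bbP(\bx_j\in E)\,\bbP(\operatorname{dist}(\bx_j,E)\ge a)\le e^{-a^2/4}.
\]
Take $a^2=8\log(2/\epsilon)$. Then $\bx_j$ is within distance $a$ of a point of $E$ with probability at least $1-\epsilon$. The Cauchy--Schwarz inequality, applied to the Gaussian likelihood ratio, gives
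\[
q_k(\bx')^2\le q_k(\bx)\,e^{\|\bx-\bx'\|^2/\epsilon}.
\]
Thus $q_{k_j}(\bx_j)\ge1/\ell_\epsilon$ with probability at least $1-\epsilon$, where $\ell_\epsilon=4\epsilon^{-2}e^{a^2/\epsilon}$. The list $\{k:q_k(\bx_j)\ge1/\ell_\epsilon\}$ has at most $\ell_\epsilon$ members. By Fano's inequality for lists,
\begin{equation}\label{eq:fano}
H(k_j\mid\bx_j)\le c_\epsilon+\epsilon\log M,\qquad c_\epsilon=\log(2\ell_\epsilon).
\end{equation}

\emph{Step 2: One observation for all signals.} Let $p$ attain \eqref{eq:Gamma}, and put $\bLam=\bI+\sum_ip_i\bs_i\bs_i^\top$. The first-order optimality condition gives, for every $j$,
\[
\bs_j^\top\bLam^{-1}\bs_j\le\sum_ip_i\bs_i^\top\bLam^{-1}\bs_i=T-\tr\bLam^{-1}.
\]
The right side is positive because some signal is nonzero. Apply Lemma~\ref{lem:sim} with $U=\bk$. Inequality \eqref{eq:fano} depends only on the joint law of $(k_j,\bx_j)$, so we may take $\bx_j=\bY\bar\bs_j$ for all $j$ at once. Then
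\[
\log|\mathcal R|=I(\bk;\bY)+H(\bk\mid\bY)\le N\Gamma+4\epsilon NT+m(c_\epsilon+\epsilon\log M).
\]
Adding $\log|\mathcal K|$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:exp}}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $0<f<f^*$, and use Proposition~\ref{prop:direct} with $Q=P$ and $\zeta=0$. If $\beta>0$, take $g=1$, $m=\lfloor fM\rfloor$ and $b=\beta/f$; case (i) applies. If $\beta=0$, take a small $b$, with $m=\lceil T/b\rceil$ and $g=\lfloor fM/m\rfloor$; case (ii) applies by \eqref{eq:G}.

In both cases $gm\sim fM$, and $f<\nu\sfC(b)$ by \eqref{eq:fstar} and the continuity of $\sfC$. No memory is used, and the number of filters is at most
\[
(1+\delta+o(1))\,\frac{f}{\sfC(b)}\cdot\frac{M\log M}{T}.
\]
This is less than $N$ for small $\delta$, and we set the remaining filters to zero. Hence $\limsup\perr^*\le1-f$. Let $f\uparrow f^*$.
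\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume that $f^*<1$. Fix $f\in(f^*,1)$, put $m=\lceil fM\rceil$, and consider any $(N,0)$-receiver. Let $\mathcal J$ be the set of $j$ for which $\bs_j$ is short and the probability of a correct decision, given $\bS$ and hypothesis $j$, is at least $\epsilon$. Each signal is short with probability tending to one, so
\begin{equation}\label{eq:pc}
1-\perr\le f+\epsilon+\bbP(|\mathcal J|\ge m)+o(1).
\end{equation}

Suppose that $|\mathcal J|\ge m$ and that the event of Lemma~\ref{lem:unif} occurs. Then there are distinct $k_1,\ldots,k_m$ such that $(\bs_{k_1},\ldots,\bs_{k_m})$ satisfies \eqref{eq:regular} and has the $\epsilon$-realizable labeling $(k_1,\ldots,k_m)$. Reordering gives at least $m!$ tuples of this kind.

For each fixed tuple of distinct indices, $(\bs_{k_1},\ldots,\bs_{k_m})$ has the law of $(\bs_1,\ldots,\bs_m)$. The expected number of tuples of this kind is therefore at most the expected number of $\epsilon$-realizable labelings of $(\bs_1,\ldots,\bs_m)$, counted only when \eqref{eq:regular} holds. Markov's inequality, Theorem~\ref{thm:count} and \eqref{eq:R} give
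\begin{align*}
\bbP(|\mathcal J|\ge m)
&\le o(1)+\frac1{m!}\exp\Big\{NT\big(\sfC(\beta/f)+5\epsilon+o(1)\big)+\epsilon m\log M+c_\epsilon m\Big\}\\
&=o(1)+\exp\Big\{M\log M\,\big(\nu\sfC(\beta/f)-f+5\epsilon\nu+\epsilon f+o(1)\big)\Big\}.
\end{align*}
By \eqref{eq:fstar}, this vanishes for small $\epsilon$, uniformly over receivers. Let $\epsilon\downarrow0$ and then $f\downarrow f^*$ in \eqref{eq:pc}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Here $\beta=0$ and $\nu=\alpha/R$. Under the assumptions of (a), condition \eqref{eq:G} holds and $f^*=1$.

For (b), draw an independent input noise $\bz_j$ for each hypothesis, and regard the vectors $\bs_j+\bz_j$ as the signals. The new problem has no input noise, so \eqref{eq:R} holds. Its signal-to-noise ratio is $(\calE^2+\sigma^2)/\tau^2$. The original filter bank is a function of the new signals and of independent randomness, which can be fixed without increasing the error probability. Now apply Theorem~\ref{thm:main}(b).
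\end{proof}

\subsection{Proof of Theorem~\ref{thm:mem}}

In the first case of \eqref{eq:fmem}, put $\lambda=1+P$ and $\zeta=2\mu/(\nu\psi(\lambda))$. In the second, take $\lambda$ as given there and put $\zeta=1$. Let $\kappa=\rho\lambda/(\lambda-1)$, which lies in $(\rho,1]$ and equals $1$ in the first case. In both cases, substitution shows that $\zeta\psi(\lambda)=2\mu/\nu$ and
\begin{equation}\label{eq:two}
f_{\mathrm{mem}}=\frac\nu2\big[\rho\lambda-(1-\zeta)\psi(\lambda)\big]=\kappa\Big[\mu+\frac\nu2\log\lambda\Big].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mem}(a)]
Use Proposition~\ref{prop:direct}(i) with this $\zeta$ and with $Q=\lambda-1\ge P$. As $b\to0$, \eqref{eq:smallb} gives
\[
\omega\to\frac{1+Q}{Q+t}=\frac{\rho\lambda}{Q},\qquad\frac1b\log\frac v\Delta\to\rho\lambda,\qquad\frac{2D}b\to\psi(\lambda).
\]
By \eqref{eq:two}, $b/r\to\nu/f_{\mathrm{mem}}$ and $\zeta D/r\to\mu/f_{\mathrm{mem}}$.

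Fix $0<f<\min\{1,f_{\mathrm{mem}}\}$, and take $m=\lceil T/b\rceil$ and $g=\lfloor fM/m\rfloor$. The two bounds in \eqref{eq:budget} are asymptotic to
\[
(1+\delta)f\,\frac br\cdot\frac{M\log M}T\quad\text{and}\quad(1+\delta)f\,\frac{\zeta D}r\cdot M\log M.
\]
For small $b$ and $\delta$, these fit within $N$ and $B$. (If $\mu=0$, then $\zeta=0$ and no memory is used.) Hence $\limsup\perr^*\le1-f$, and we let $f\uparrow\min\{1,f_{\mathrm{mem}}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mem}(b)]
Put $\sigma_1^2=P(1-\kappa)/\kappa$, which is less than one because $\kappa>\rho$. Since $\tau/\sigma\to0$, we have $\sigma^2\ge\sigma_1^2$ for large $T$. We move this part of the input noise into the signals, by setting $\bs_j'=\bs_j+\bz_j'$ with independent $\bz_j'\sim\calN(0,\sigma_1^2\bI)$. The coordinates of $\bs_j$ and $\bs_j'$ have squared correlation $\kappa$. Against the remaining noise, $\bs_j'$ has signal-to-noise ratio
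\[
\frac{P/\kappa}{1-\sigma_1^2}=\frac{\rho}{\kappa-\rho}=\lambda-1.
\]
Rescale so that the remaining noise has total variance one. Condition \eqref{eq:R} still holds for it.

Fix a receiver. Let $\bK$ be the output covariance of the remaining noise, and choose $\hat\bK=\hat\bK(\bS)$ from Lemma~\ref{lem:net}. Apply Lemma~\ref{lem:sim} with
\[
U=\bS,\qquad\bF=\hat\bK^{-1/2}\bH,\qquad\bV=\hat\bK^{-1/2}\bK\hat\bK^{-1/2},\qquad\bLam=(\lambda+\epsilon)\bI.
\]
Let $\Omega=(W,\hat\bK,\bY)$. Since the signals are independent,
\begin{equation}\label{eq:info}
\sum_{i=1}^MI(\bs_i;\Omega)\le I(\bS;\Omega)\le B+NT\Big(\frac12\log(\lambda+\epsilon)+4\epsilon+o(1)\Big).
\end{equation}
The noise $\bz_i'$ is independent of $(\bs_i,\Omega)$. The conditional entropy power inequality and the convexity of the exponential give
\[
e^{-2I(\bs_i';\Omega)/T}\ge\kappa e^{-2I(\bs_i;\Omega)/T}+1-\kappa\ge e^{-2\kappa I(\bs_i;\Omega)/T}.
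\]
This is the familiar strong data processing inequality
\begin{equation}\label{eq:sdpi}
I(\bs_i';\Omega)\le\kappa I(\bs_i;\Omega).
\end{equation}

Define $\hat\jmath(\Omega,\bs)=\phi(\hat\bK^{1/2}\bY\bar\bs,W)$ if $\|\bs\|^2\le(\lambda-1+\epsilon)T$, and $\hat\jmath=0$ otherwise. The norm condition is the one in Lemma~\ref{lem:sim}(ii), and $\bs_j'$ meets it with probability tending to one. Hence, for uniform $j$,
\[
\bbP(\hat\jmath(\Omega,\bs_j')=j)\ge1-\perr-o(1).
\]
If $\bs_j'$ is replaced by an independent copy, the same event has probability at most $1/M$. The relative entropy between these two laws of $(j,\Omega,\bs_j')$ is $\frac1M\sum_iI(\bs_i';\Omega)$. By data processing,
\[
(1-\perr-o(1))\log M-\log2\le\frac1M\sum_{i=1}^MI(\bs_i';\Omega).
\]
Combine this with \eqref{eq:info} and \eqref{eq:sdpi}, and let $T\to\infty$ and then $\epsilon\downarrow0$. We obtain $\limsup(1-\perr^*)\le\kappa[\mu+\frac\nu2\log\lambda]$, which equals $f_{\mathrm{mem}}$ by \eqref{eq:two}.
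\end{proof}

\section{Conclusion}\label{sec:concl}

Under conditions \eqref{eq:G} and \eqref{eq:R}, we found how many linear statistics a fixed detector needs to identify Gaussian signals, and how its error probability grows when it has fewer. The optimal filters \eqref{eq:filters} differ from \eqref{eq:zf} in two ways. The Gram matrix is regularized, and the columns of the sensing matrix are selected from fixed dictionaries after the signals are known.

Three questions remain open. First, when a constant fraction of the noise enters before the filters, our sharp converse does not cover $N$ of order $T$ or larger. For exponentially many hypotheses, Corollary~\ref{cor:exp} then determines the capacity only up to a constant factor if $\tau>0$ is fixed, and gives only achievability if $\tau=0$. Second, the constant $\alpha_0$ comes from our estimate of cross-talk between hypotheses, and we do not know how far it can be raised. Third, our results are first-order. We have not determined the optimal error exponent of a fixed detector, for which the filters \eqref{eq:filters} are a natural starting point.

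\appendices

\section{Proof of Lemma~\ref{lem:net}}

The matrices $\sigma^2\bH\bH^\top$ lie in a ball of radius $\sigma^2N$ for the operator norm, in a space of dimension at most $N^2$. Take a maximal $(\epsilon\tau^2/2)$-separated subset of these matrices. Comparing volumes shows that it has at most $(1+4N\sigma^2/(\epsilon\tau^2))^{N^2}$ elements. Let $\mathcal K$ be its translate by $(1+\epsilon/2)\tau^2\bI$.

For each $\bH$, some $\hat\bK\in\mathcal K$ then satisfies
\[
0\preceq\hat\bK-\bK\preceq\epsilon\tau^2\bI\preceq\epsilon\hat\bK.
\]
Let $x_1,\ldots,x_N$ be the eigenvalues of $\bH\bH^\top$, whose mean is at most one. The function $x/(\sigma^2x+\tau^2)$ is increasing and concave, and equals one at $x=1$. Therefore
\[
\|\hat\bK^{-1/2}\bH\|_{\mathrm F}^2\le\tr(\bK^{-1}\bH\bH^\top)=\sum_{i=1}^N\frac{x_i}{\sigma^2x_i+\tau^2}\le N.
\]
The last claim follows from $\log(1+cx)\le c\log(1+x)$ for $c\ge1$ and $x\ge0$. \hfill$\square$

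\section{Proof of Lemma~\ref{lem:sim}}

Let $\mathbf Z\in\bbR^{N\times T}$ and $\bz_0\in\bbR^N$ have independent standard Gaussian entries. Define
\[
\bY=\Big[\sqrt\chi\,\bF+\bV^{1/2}\mathbf Z\bLam^{-1/2},\ \ \bV^{1/2}\bz_0\Big]\in\bbR^{N\times(T+1)},\qquad
\bar\bs=\begin{bmatrix}\bs/\sqrt\chi\\ \sqrt{1-\bs^\top\bLam^{-1}\bs/\chi}\end{bmatrix}.
\]
Given $U$, the vector $\bY\bar\bs$ is Gaussian with mean $\bF\bs$ and covariance $\bV$. This proves (ii).

For (i), note that $\bbE\|\bY\|_{\mathrm F}^2\le N(\chi+\tr\bLam^{-1}+1)=N(T+1)$. Hence $h(\bY)\le\frac{N(T+1)}2\log(2\pi e)$. On the other hand,
\[
h(\bY\mid U)=\frac{N(T+1)}2\log(2\pi e)+\frac{T+1}2\bbE\log\det\bV-\frac N2\log\det\bLam.
\]
Subtract, and use $-\log\det\bV\le-N\log(1-2\epsilon)\le4\epsilon N$ and $(T+1)/2\le T$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:unif}}

If $\beta=0$, the arithmetic--geometric mean inequality gives $\Gamma\le\frac T2\log(1+(1+\epsilon)P)$ for any short signals. This implies \eqref{eq:regular}.

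Let $\beta>0$. For a probability vector $p$ supported on a set of $m$ indices, put $\mathbf D=\operatorname{diag}(p)$ and
\[
\Phi_p(\bS)=\frac12\log\det(\bI+\bS\mathbf D\bS^\top).
\]
On that set of indices, $\bbE\Phi_p$ is concave and symmetric in $p$, so it is largest at the uniform vector. By Lemma~\ref{lem:rmt}, $\bbE\Phi_p\le T(\sfC(\beta/f)+o(1))$, uniformly in $p$. The gradient of $\Phi_p$ satisfies
\[
\|(\bI+\bS\mathbf D\bS^\top)^{-1}\bS\mathbf D\|_{\mathrm F}
\le\|(\bI+\bS\mathbf D\bS^\top)^{-1}\bS\mathbf D^{1/2}\|_{2\to2}\,\|\mathbf D^{1/2}\|_{\mathrm F}\le\frac12.
\]
Gaussian concentration for Lipschitz functions therefore gives
\begin{equation}\label{eq:conc}
\bbP(\Phi_p>\bbE\Phi_p+\epsilon T/4)\le e^{-\epsilon^2T^2/(8P)}.
\end{equation}

Round each entry of $p$ up to a multiple of $\epsilon/m$, and normalize the result to a probability vector $p'$. Then $p\le(1+\epsilon)p'$, so $\Phi_p\le\Phi_{p'}+\epsilon T/2$. Over all supports, there are at most $2^M2^{2m+m/\epsilon}=e^{O(T)}$ possible vectors $p'$. A union bound of \eqref{eq:conc} over them proves the lemma. \hfill$\square$

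\end{document}
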